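# Convergence Time of Quantized Consensus for Every Initial Range over Static and Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized consensus protocol in which the two ends of a randomly activated edge move one unit toward each other. For every fixed connected network on $n$ nodes, arbitrary edge rates, and every initial range $K\ge2$, we determine the worst-case expected convergence time within a factor $O(\ln n)$. It is governed by the meeting time of two walkers and by a *saturated relaxation time*, which interpolates between the inverse spectral gap and $K$ divided by the edge expansion. No formula that is monotone in the rates can do much better, because raising a few rates of a weighted network can slow the protocol by a factor $\Omega(\ln n/(\ln\ln n)^2)$. The upper bound extends to time-varying networks that are always connected, fixed in advance, and driven by Poisson clocks. In that model the worst-case time of the Metropolis protocol is $\Theta(n^2(K+\ln n))$. For the unbiased protocol with at most $m$ edges and diameter at most $D$ it is $O(mn(K+D\ln n))$, which is tight when $3\le D\le n/2$ and $n-1\le m\le n^2/20$.

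## I. Introduction

Agents with limited memory and bandwidth often have to average integer values, for instance in sensor fusion and load balancing. A basic protocol for this task is due to Kashyap, Başar and Srikant [1]: an edge is activated at random, and one unit passes from its larger end to its smaller end. The range of the values eventually drops to at most one. The central question is how the time this takes depends on the network and on the initial range $K$.

Existing analyses reduce the question to the maximum expected meeting time $\bar T$ of two walkers. The Lyapunov argument of [1] gives $O(nK^2\bar T)$; see also [3]. Shang et al. [4] give $O(\bar T\ln n)$ for a fixed range. Etesami and Başar [2] treat uniform edge selection, again for a fixed range. They obtain $O(nmD\ln n)$ steps on static graphs and $O(n^2mD\ln^2n)$ on dynamic graphs, and they ask about nonuniform selection and the effect of adding edges. For Metropolis rates on dynamic graphs, the argument of Başar, Etesami and Olshevsky [5] gives $O(Kn^2\ln^2n)$.

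A meeting time describes only the end of the process. Before that, mass must be moved through edges that carry one unit at a time. We identify the parameter $\tau(K)$ that measures this transport, and prove that on every fixed connected network the worst-case expected convergence time satisfies
$$c\,[\bar T+\tau(K)]\le T(K)\le C\,[\bar T+\tau(K/\ln n)]\ln n .$$
The range therefore enters additively, rather than as a multiplier of the meeting time. The upper bound also holds in the time-varying Poisson model of [5], where it gives the exact worst-case orders stated in the abstract. We further show that raising rates can slow the protocol by a factor $\Omega(\ln n/(\ln\ln n)^2)$, and never by more than $O(\ln n)$.

The closest work on transport is by Ghosh et al. [6]. They use an exponential potential to show that a synchronous one-token algorithm reaches imbalance $O(d^2\ln n/h)$ in $O(K/h)$ rounds, where $d$ is the maximum degree and $h$ the edge expansion. Constant discrepancy in spectral time is known when a pair averages its entire load [7], [8]. There the mean evolves linearly, which it does not here.

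Several ingredients of our proof have precedents. We use the idea of an exponential potential from [6], and a dichotomy between upper and lower potentials like ours appears in [9] for incremental voting. Exponential tilting of particle systems is classical [10]. Contraction of killed walks in $\ell^2$ on dynamic graphs is used in [5], [11]. The slowdown example is inspired by the sensitivity of mixing times [12].

Section II describes the model and the two network parameters. Section III treats static networks, Section IV treats time-varying networks, and Section V concludes. Elementary estimates are in Appendix I and the extremal examples are in Appendix II.

**Notations:** For $f\in\mathbb R^n$, let $\bar f$ be its mean, $\|f\|$ its Euclidean norm, $V(f)=\|f-\bar f\mathbf 1\|^2$, and $\operatorname{osc}f=\max f-\min f$ its range. Each pair $e=\{i,j\}$ has a fixed orientation, with $\nabla_ef=f_i-f_j$ and $\beta_e=\mathbf 1_i-\mathbf 1_j$. We write $s_+=\max(s,0)$ and $\psi(s)=\min(|s|,s^2)$. Shannon entropy in nats is denoted by $\operatorname{Ent}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

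## II. Quantized Consensus with General Rates

### A. Model

- There are $n\ge3$ agents. Each pair $e$ has a rate $p_e\ge0$, and the pairs of positive rate, called edges, form a connected graph.
- The profile $x(t)$ belongs to $\mathbb Z^n$. Put $s_e=\operatorname{sgn}\nabla_ex$ and $r_e=(|\nabla_ex|-1)_+$.
- Edges are activated by independent Poisson clocks of rates $p_e$. An activation of $e$ replaces $x$ by $x-s_e\beta_e$.

Consensus means $\operatorname{osc}x\le1$. For an integer $K\ge2$, let $T(K)$ be the largest expected time to consensus over initial profiles of range at most $K$. On a static network, the expected number of activations is $\sum_ep_e$ times the expected time. Thus $p_e=1/m$ recovers the step count of the unbiased protocol in [2].

In a *time-varying network*, $p(t)$ is deterministic, is connected at all times, and changes finitely often in bounded intervals. In that case $T(K)$ also includes a supremum over starting times.

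### B. Basic properties

An update with $r_e=0$ is *trivial*: it swaps the two values. Every update preserves $\bar x$ and decreases both $V(x)$ and $\|x\|^2$ by $2r_e$. Hence
$$V(x(0))-\mathbb EV(x(t))=2\,\mathbb E\int_0^t\sum_ep_er_e. \tag{1}$$

**Lemma 1.** If $x$ and $y$ use the same activations, then $\sum_v\varphi(x_v-y_v)$ is nonincreasing for every convex $\varphi$. In particular, coordinatewise order is preserved, and $\|x-y\|_1$ and $\sum_v\varphi(x_v)$ are nonincreasing.

*Proof.* For integers $d,d'$, we have $\operatorname{sgn}d-\operatorname{sgn}d'=\theta(d-d')$ for some $\theta\in[0,1]$. So each update applies a doubly stochastic matrix to $x-y$. For the last assertion take $y=0$. ∎

### C. Two network parameters

Let $\mathcal L$ be the weighted Laplacian, $\lambda$ its spectral gap, and
$$\mathcal D(f)=\sum_ep_e(\nabla_ef)^2,\qquad \mathcal H(f)=\sum_ep_e\psi(\nabla_ef).$$
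Let $R=\max_f(\operatorname{osc}f)^2/\mathcal D(f)$ be the largest effective resistance, $d=\max_i\sum_jp_{ij}$ the largest degree, and $h=\min_{0<|S|\le n/2}p(\partial S)/|S|$ the edge expansion.

Consider two walkers at distinct nodes, each crossing every activated edge incident to it. They meet when the edge joining them is activated. This is the *original process* of [2], and $\bar T$ is its maximum expected meeting time. Killed at the meeting, it has a symmetric generator on ordered pairs, with Dirichlet form
$$\mathcal K(F)=\sum_{\{\eta,\eta'\}}p_e\,(F(\eta)-F(\eta'))^2+\sum_{i\ne j}p_{ij}F(i,j)^2 .$$
The first sum is over pairs of states that differ by moving one walker along an edge $e$ to an unoccupied node.

**Definition 1.** The *spectral meeting time* is $M=\max_{F\neq0}\|F\|^2/\mathcal K(F)$.

This is the expected meeting time from a quasi-stationary distribution. The walkers describe the values $0$ and $2$ in a background of ones, so
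$$M\le\bar T\le T(2). \tag{2}$$

**Definition 2.** The *saturated relaxation time* at amplitude $a>0$ is
$$\tau(a)=\sup\{V(f)/\mathcal H(f):\ 0<\operatorname{osc}f\le a\}.$$

**Lemma 2.** On a static network:

(a) $\tau(a)$ is nondecreasing, $\tau(a)/a$ is nonincreasing, and $\tau(a)=1/\lambda$ for $a\le1$.

(b) $\tau(1)/2\le M\le nR\le2n\tau(1)$.

(c) $a/(2h)\le\tau(a)\le4a/h+2\chi$, where $\chi=\min(n/h,\,d/h^2)$. On a tree one may take $\chi=1/\lambda$.

The proof is in Appendix I.

**Remark 1.** The maximum hitting time of one walker cannot replace $M$ in a lower bound. On a clique with one pendant node and unit rates, $\bar T=O(1)$, whereas hitting the pendant node takes expected time at least $n-1$. The lower bound in Theorem 3 of the arXiv version of [2] uses symmetry of hitting times, which fails on this graph.

## III. Main Results for Static Networks

The upper bound has four stages. First, we show that the mean profile dissipates $\mathcal H$, even after conditioning on an event, with an error proportional to the information in that event. Second, we condition on the high values of the final profile and show that they carry little information. This gives dissipation for the actual profile. Third, we apply this estimate to all horizontal layers of the profile at once, which reduces the range to $O(\ln(nK))$. Finally, a two-walker estimate finishes the process.

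For use in Section IV, Lemmas 3–6 are proved for time-varying rates as well. In that case $M$ and $\tau(a)$ denote suprema over time, assumed finite.

**Lemma 3.** Let $a\ge1$, let $x(0)$ be deterministic with range at most $a$, and let $\mathcal A$ be an event of positive probability. Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal A]$ and $I=-\ln\mathbb P(\mathcal A)$. Put
$$u=\mathbb E'x,\quad \sigma_e=\mathbb E's_e,\quad\rho_e=\mathbb E'r_e,\quad \Gamma=\sum_ep_e(\sigma_e^2+\rho_e),\quad \Phi=V(u)+2\,\mathbb E'V(x).$$
Then for $t\le t'$,
$$\Phi(t')+\int_t^{t'}\Gamma\le\Phi(t)+48aI. \tag{3}$$
Moreover, if $t_0\ge24\tau(a)$, then
$$V(u(t_0))\le\tfrac34V(x(0))+18aI. \tag{4}$$

*Proof.* We have $|\nabla_eu-\sigma_e|\le\rho_e$ and $|\sigma_e|\le1$. Since $\psi(s+s')\le2\psi(s)+2\psi(s')$,
$$\sigma_e\nabla_eu\ge\sigma_e^2-\rho_e,\qquad \psi(\nabla_eu)\le2(\sigma_e^2+\rho_e). \tag{5}$$

The function $u$ is deterministic. It is locally Lipschitz because the conditional law has bounded density. Define $Y_e=-2s_e\nabla_eu-4r_e$, using the profile just before the current time. Since $dV(u)=2\langle u,du\rangle$,
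$$\Phi(t')-\Phi(t)=\mathbb E'\sum_{\text{activations in }(t,t']}Y_e .$$
We have $|Y_e|\le6a$ and $Y_e^2\le8a\psi(\nabla_eu)+32ar_e$. By (5),
$$\mathbb E'Y_e\le-2(\sigma_e^2+\rho_e),\qquad \mathbb E'Y_e^2\le48a(\sigma_e^2+\rho_e).$$

Let $\theta=1/(48a)$ and
$$X=\theta\sum_{\text{activations in }(t,t']}Y_e-\int_t^{t'}\sum_ep_e(e^{\theta Y_e}-1).$$
Under the unconditioned law, $Y_e$ is bounded and predictable, so $\mathbb Ee^X=1$. Jensen's inequality gives $\mathbb E'X\le I$. Using $e^z-1\le z+z^2$ for $|z|\le1$, we obtain
$$\Phi(t')-\Phi(t)\le\frac I\theta+\int_t^{t'}\sum_ep_e\,\mathbb E'(Y_e+\theta Y_e^2)\le48aI-\int_t^{t'}\Gamma .$$
This proves (3).

Put $V_0=V(x(0))$, so that $\Phi(0)=3V_0$. By (5), $V(u)\le2\tau(a)\Gamma$. Hence (3) provides a time $t\le t_0$ with
$$V(u(t))\le\tfrac1{12}(3V_0+48aI).$$
Applying Jensen's inequality and then (3) once more,
$$3V(u(t_0))\le\Phi(t_0)\le V(u(t))+2V_0+48aI\le\tfrac94V_0+52aI. \qquad∎$$

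Conditioning on the whole final profile would cost too much information when few nodes have high values. The next lemma avoids this loss.

**Lemma 4.** There is an absolute integer $a_0$ with the following property. Let $a\ge a_0$ be an integer, let $y(0)\in\{0,\dots,a\}^n$ have at most $n/2$ nonzero entries, and let $t_0\ge24\tau(a)$. Then
$$\Delta:=\|y(0)\|^2-\mathbb E\|y(t_0)\|^2\ \ge\ c\left(\|y(0)\|^2-\frac a{16}\|y(0)\|_1\right).$$

*Proof.* Assume $\mu:=\|y(0)\|_1>0$, and take $a_0\ge512$. Put
$$b=a/256,\qquad S=\{v:y_v(t_0)>b\},\qquad Z=y(t_0)\mathbf 1_S .$$
Then $|S|\le\mu/b$ and $\|y(t_0)\|^2\le\|Z\|^2+b\mu$.

The support assumption gives $V(y(0))\ge\|y(0)\|^2/2$. Also $0\le Z\le\mathbb E[y(t_0)\mid Z]$. Apply (4) to each event $\{Z=z\}$, add the conserved quantity $\mu^2/n$ to both sides, and average. This gives
$$\mathbb E\|Z\|^2\le\tfrac78\|y(0)\|^2+18a\operatorname{Ent}(Z). \tag{6}$$

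We next bound $\operatorname{Ent}(S)$. Let $g(t)$ solve $\dot g=\mathcal Lg$ backward from a terminal value $g(t_0)\ge\mathbf 1$, so that $g\ge\mathbf 1$ throughout. Put
$$G_t=\prod_vg_v(t)^{y_v(t)},\qquad A_t=\int_0^t\sum_ep_er_e .$$
Consider an edge $e=\{i,j\}$ with $y_i\ge y_j$, and let $\gamma=g_j/g_i$. Its contribution to the drift of $G_t$, divided by $p_eG_t$, is
$$\mathbf 1_{\{y_i>y_j\}}(\gamma-1)-y_i(\gamma-1)-y_j(\gamma^{-1}-1)=r_e(1-\gamma)-y_j(\gamma+\gamma^{-1}-2)\le r_e .$$
Hence $G_te^{-A_t}$ is a supermartingale. Let $q$ be the value at time $t_0$ of the solution of $\dot q=-\mathcal Lq$ started at $y(0)$. Its entries are positive and sum to $\mu$. By duality of the two equations,
$$\mathbb E[G_{t_0}e^{-A_{t_0}}]\le G_0\le e^{\langle g(0)-\mathbf 1,\,y(0)\rangle}=e^{\langle g(t_0)-\mathbf 1,\,q\rangle}.$$

Fix a possible value $S_0$ of $S$. Choose $g_v(t_0)=1+b/q_v$ on $S_0$ and $g_v(t_0)=1$ elsewhere. The last exponent is then $b|S_0|\le\mu$. Jensen's inequality on the event $\{S=S_0\}$ gives
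$$b\sum_{v\in S_0}\ln(1+b/q_v)\le\mathbb E[A_{t_0}\mid S=S_0]+\mu-\ln\mathbb P(S=S_0).$$
Write $\Lambda=\mathbb E\sum_{v\in S}\ln(1+b/q_v)$. Averaging and using (1),
$$b\Lambda\le\Delta/2+\mu+\operatorname{Ent}(S).$$
In the other direction, apply Gibbs' inequality with the reference distribution proportional to $\prod_{v\in S}(q_v/b)$. Its normalizing constant is at most $e^{\mu/b}$, so
$$\operatorname{Ent}(S)\le\mu/b+\Lambda .$$
These two inequalities give $\operatorname{Ent}(S)\le(\Delta+4\mu)/b$. Consequently,
$$\operatorname{Ent}(Z)\le\frac{\Delta+\mu(4+\ln a)}b .$$
Substituting in (6) yields
$$4609\,\Delta\ge\tfrac18\|y(0)\|^2-\tfrac{a\mu}{256}-4608\,\mu(4+\ln a).$$
For large $a_0$, the last term is at most $a\mu/256$ in absolute value. ∎

**Lemma 5.** Let $\ell=\ln(nK)$. From any profile of range at most $K$, the range at time $C\ell\,\tau(K/\ell)$ is at most $C\ell$ with probability at least $1-1/n$.

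*Proof.* Translate the values into $[0,K]$. Put $a=\max(a_0,\lceil K/\ell\rceil)$ and $t_0=24\tau(a)$. By Lemma 2(a), $t_0\le C\tau(K/\ell)$. Define layer widths $a_i=\min(2^ia_0,a)$ and levels $k_0=0$, $k_{i+1}=k_i+a_i$. For an integer $\kappa$, set
$$\varphi(s)=\sum_{i\ge0}\frac{8^i}{a_i^2}\int_{k_i}^{k_{i+1}}(s-z)_+\,dz,\qquad \Psi_\kappa(x)=\sum_v\varphi(x_v-\kappa).$$
The function $\varphi$ is convex, vanishes for $s\le0$, and has $\varphi(1)=1/(2a_0^2)$. For $k_j<s\le k_{j+1}$,
$$\varphi(s)\le\sum_{i\le j}8^i2^{j-i+1}\le3\cdot8^j. \tag{7}$$

We claim that if at most $n/2$ entries of $x(0)$ exceed $\kappa$, then
$$\mathbb E\,\Psi_{\kappa+1}(x(t_0))\le(1-c)\Psi_\kappa(x(0)). \tag{8}$$
Let $n_i=\#\{v:x_v(0)>\kappa+k_i\}$ and $W=\sum_i8^in_i$. By (7), $\Psi_\kappa(x(0))\le3W$.

Fix $i$. Using the same activations as $x$, run trajectories from $\tilde y(0)=(x(0)-\kappa-k_i)_+$ and $y(0)=\min(\tilde y(0),a_i)$. By Lemma 1, $x-\kappa-k_i\le\tilde y$ at all times and $\|\tilde y-y\|_1$ is nonincreasing. So for $0\le z\le a_i$,
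$$\sum_v(x_v(t)-\kappa-k_i-z)_+\le\sum_v(y_v(t)-z)_++\|\tilde y(0)-y(0)\|_1,$$
with equality at $t=0$. The integral over $z$ of the sum on the right is $\|y(t)\|^2/2$. By Lemma 4, the $i$th term of $\Psi_\kappa$ therefore decreases in expectation by at least $c\,8^i(n_{i+1}-n_i/16)$. Summing over $i$,
$$\mathbb E\Psi_\kappa(x(t_0))\le\Psi_\kappa(x(0))-c(W-2n_0).$$
This proves (8) when $n_0\le W/4$. When $n_0>W/4$, use instead
$$\Psi_{\kappa+1}(x(t_0))\le\Psi_{\kappa+1}(x(0))\le\Psi_\kappa(x(0))-\varphi(1)n_0 ,$$
which follows from convexity. This proves the claim.

Now fix $\kappa\in\{0,\dots,K\}$ and consider
$$\Pi_j=\Psi_{\kappa+j}(x(jt_0))\ \Psi_{-\kappa+j}(-x(jt_0)).$$
Both factors are nonincreasing in $j$ along every trajectory. One of the disjoint sets $\{x>\kappa+j\}$ and $\{x<\kappa-j\}$ has at most $n/2$ elements, so (8) applies to at least one factor in every round. Thus
$$\mathbb E\Pi_j\le(1-c)^j(n\varphi(K))^2 .$$
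By (7), $\ln\varphi(K)\le C(K/a+\ln a)\le C\ell$. A nonzero $\Pi_j$ is at least $\varphi(1)^2$. Hence, for $J=\lceil C\ell\rceil$, with probability at least $1-1/n$ we have $\Pi_J=0$ for all $K+1$ choices of $\kappa$.

On this event, let $\kappa$ be the least choice with $\max x(Jt_0)\le\kappa+J$. If $\kappa\ge1$, the second factor vanishes for $\kappa-1$, so $\min x(Jt_0)\ge\kappa-1-J$. The same bound is trivial if $\kappa=0$. The range is therefore at most $2J+1$. ∎

Removing the remaining levels one at a time would cost a further logarithm. An exponential weight lets us remove them together.

**Lemma 6.** $T(K)\le CM(K+\ln n)$.

*Proof.* Put $w(k)=8^k\mathbf 1_{\{k\ge2\}}$ and $F_t(i,j)=\mathbb E\,w(x_i(t)-x_j(t))$.

Consider states $\eta,\eta'$ that differ by moving one walker along $e$. A trivial update of $e$ exchanges their two random weights. A nontrivial update places both new values strictly between the old ones. Each new weight is then at most one eighth of the sum of the old weights.

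Write $F=F_t(\eta)$ and $F'=F_t(\eta')$, with $F\ge F'$. Let $B\le F$ and $B'\le F'$ be the parts of these expectations that come from the event $\{r_e>0\}$. The contribution of $e$ to $\frac12\frac d{dt}(F^2+F'^2)$ is at most $p_e$ times
$$-(F-F')^2+\left[\tfrac18(F+F')(B+B')-FB'-F'B\right].$$
If $F\le7F'$, the bracket is nonpositive. Otherwise it is at most $(F+F')^2/8\le\frac29(F-F')^2$.

An update of the edge $\{i,j\}$ itself multiplies $w(x_i-x_j)$ by at most $1/64$. Summing all contributions,
$$\frac d{dt}\|F_t\|^2\le-\mathcal K(F_t)\le-\|F_t\|^2/M .$$
The probability of no consensus at time $t$ is thus at most $n\|F_t\|\le n^28^Ke^{-t/(2M)}$. Integrating the minimum of this bound and $1$ finishes the proof. ∎

We can now prove the main result.

**Theorem 1.** For every static connected network and every $K\ge2$,
$$c\,[M+\tau(K)]\le T(K)\le C\,[M+\tau(K/\ln n)]\ln n .$$
The same holds with $\bar T$ in place of $M$. In particular, $M+\tau(K)$ determines $T(K)$ within a factor $O(\ln n)$.

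*Proof.* *Upper bound.* Repeat Lemma 5 until it succeeds, and then apply Lemma 6. This gives
$$T(K)\le C\ell\,[M+\tau(K/\ell)].$$
If $K\le n^3$, then $\ln n\le\ell\le4\ln n$ and we are done. If $K>n^3$, Lemma 2 gives $M\le Cn^2/h$ and $\ell\tau(K/\ell)\le C(K+n\ell)/h$. Since $n^2\ell\le CK$,
$$T(K)\le CK/h\le C\tau(K)\le C\tau(K/\ln n)\ln n .$$

*Lower bound.* By (2), it suffices to show that $T(K)\ge c\tau$, where $\tau=\tau(K)$. Take a vector whose ratio in Definition 2 is at least $\tau/2$. Subtract a median and keep whichever of the positive and negative parts has larger norm. This gives a nonzero $f$ with $0\le f\le K$, support of size at most $n/2$, and $\|f\|^2\ge\tau\mathcal H(f)/4$.

If $\|\min(f,32)\|\ge\|f\|/2$, testing Definition 2 with $\min(f,32)$ gives $\tau\le32\tau(32)\le CM$, and we are done.

Otherwise put $g=(f-16)_+$. Then $\|g\|\ge\|f\|/2$, and $(s-16)_+\le s^2/64$ for all $s$. Hence
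$$\|g\|_1\le\|g\|^2/16,\qquad \mathcal H(g)\le16\|g\|^2/\tau,\qquad V(g)\ge\|g\|^2/2 .$$
Let $g^\circ=g-\bar g\mathbf 1$. Every $z$ of range at most one satisfies $|\langle g^\circ,z\rangle|\le\|g\|_1\le\|g\|^2/16$. Start from $x(0)=\lfloor g\rfloor$, so that $\langle g^\circ,x(0)\rangle\ge\frac7{16}\|g\|^2$.

Apply Lemma 3 without conditioning. By (3), $\int_0^\infty\Gamma\le3\|g\|^2$. Moreover,
$$\left|\frac d{dt}\mathbb E\langle g^\circ,x\rangle\right|\le\sum_ep_e|\sigma_e||\nabla_eg|\le\frac\Gamma{24}+6\mathcal H(g).$$
At $t=\tau/1536$ we therefore have $\mathbb E\langle g^\circ,x(t)\rangle\ge\|g\|^2/4$. This inner product never exceeds $\|g\|^2$, and at consensus it is at most $\|g\|^2/16$. So with probability at least $3/16$, consensus has not been reached at time $t$. ∎

Lemma 2(c) turns Theorem 1 into a bound in familiar parameters.

**Corollary 1.** On every static connected network,
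$$c\,(M+K/h)\le T(K)\le C\,[K/h+(M+\chi)\ln n].$$
Hence $T(K)=\Theta(K/h)$ whenever $K\ge h(M+\chi)\ln n$. On trees the term $\chi$ can be dropped.

**Remark 2.** In general, $\tau(K)$ cannot be replaced by $1/\lambda+K/h$. Appendix II-B gives networks with $T(K)\ge c\,n^{1/3}(M+1/\lambda+K/h)$.

We turn to the effect of changing the network. Write $T_p(K)$ to display the rates.

**Theorem 2.** If $p\le p'$ are static connected networks, then $T_{p'}(K)\le C\,T_p(K)\ln n$ for every $K\ge2$. Conversely, for infinitely many $n$ there are weighted networks $p\le p'$, differing in $O(\ln n)$ edges, and a range $K$ such that
$$T_{p'}(K)\ge c\,\frac{\ln n}{(\ln\ln n)^2}\,T_p(K).$$
Their total rates differ by a factor $1+o(1)$, so the slowdown also holds for the number of activations.

*Proof.* Both $M$ and $\tau$ are nonincreasing in every rate, so the first assertion follows from Theorem 1. The construction is in Appendix II-C. ∎

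Consequently, no quantity that is nonincreasing in the rates can determine $T(K)$ on all weighted networks within a factor $o(\ln n/(\ln\ln n)^2)$.

## IV. Convergence Time over Time-Varying Networks

We now allow the network to change with clock time, as in Section II-A and in [5]. This differs from the dynamic model of [2], where the graph changes after each activation.

**Theorem 3.** Let $p(t)$ be a time-varying network that is fixed in advance and connected at all times. Then for every $K\ge2$,
$$T(K)\le C\left[\sup_tM_{p(t)}+\sup_t\tau_{p(t)}(K/\ln n)\right]\ln n .$$

*Proof.* Lemmas 3–6 were proved in this setting. The inequalities of Lemma 2 used in the upper bound of Theorem 1 remain valid when $M$ and $\tau$ are replaced by their suprema and $h$ by its infimum. That proof therefore applies unchanged. ∎

**Corollary 2.** Consider a sequence of connected graphs on $n$ nodes, fixed in advance.

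(a) Under unbiased rates $p_e(t)=1/m_t$, where the number of edges $m_t$ is at most $m$ and every diameter is at most $D$,
$$T(K)=O\big(mn(K+D\ln n)\big).$$
For large $n$, whenever $3\le D\le n/2$ and $n-1\le m\le n^2/20$, a static graph attains this order for all $K\ge2$.

(b) Under Metropolis rates $p_{ij}(t)=1/\max(\deg_ti,\deg_tj)$,
$$T(K)=O\big(n^2(K+\ln n)\big).$$
For large $n$, a static graph attains this order for all $K\ge2$.

*Proof.* (a) We have $M\le nR\le nmD$. Let $\operatorname{osc}f=s\le a$. Along a shortest path from a minimum of $f$ to a maximum, separate the increments of size larger than one from the others. This gives $s\le m\mathcal H(f)+\sqrt{mD\,\mathcal H(f)}$, and hence $s^2\le m(2a+D)\mathcal H(f)$. Since $V(f)\le ns^2$, we get $\tau(a)\le nm(2a+D)$. Now apply Theorem 3.

(b) The degrees along a shortest path sum to at most $3n$, so $R\le6n$. Lemma 2 gives $M\le6n^2$ and $\tau(a)\le12n^2\max(1,a)$. Now apply Theorem 3.

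The matching examples are in Appendix II-A. ∎

## V. Conclusion

Meeting and saturated transport together determine the convergence time of quantized consensus within a logarithmic factor, on every static network and for every initial range. The same parameters bound the time on time-varying networks with Poisson clocks, and they give the exact worst-case orders for the unbiased and Metropolis protocols.

Two questions are not settled here. The slowdown in Theorem 2 uses nonuniform rates, and we do not know its size for unweighted graphs. Our proof of Theorem 3 also does not cover schedules indexed by the number of activations.

## Appendix I: Omitted Proofs

*Proof of Lemma 2.* (a) Monotonicity of $\tau$ is immediate. Monotonicity of $\tau(a)/a$ follows from $\psi(ts)\ge t\psi(s)$ for $t\ge1$. When the range is at most one, $\mathcal H=\mathcal D$.

(b) Extend $F$ by zero on the diagonal. Then
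$$\sum_j\mathcal D(F(\cdot,j))\le\mathcal K(F)\le\sum_j\mathcal D(F(\cdot,j))+\sum_i\mathcal D(F(i,\cdot)).$$
A vector $f$ with a zero entry satisfies $\|f\|^2\le nR\,\mathcal D(f)$, so $M\le nR$.

Next let $\mathcal Lg=\lambda g$ with $g\ne0$. Its positive and negative parts satisfy $\mathcal D(g_\pm)\le\lambda\|g_\pm\|^2$. The function $F(i,j)=g_+(i)g_-(j)$ then shows that $M\ge1/(2\lambda)$. Finally, $(\operatorname{osc}f)^2\le2V(f)$ gives $R\le2/\lambda$.

(c) For the lower bound, test with $a\mathbf 1_S$. For the upper bounds, let $\operatorname{osc}f\le a$ and write $\mathcal H=\mathcal H(f)$. We use the coarea inequality $h\|z\|_1\le\sum_ep_e|\nabla_ez|$, valid for $z$ with median zero.

Give $f$ median zero and take $z=f|f|$. Separating large and small increments,
$$h\|f\|^2\le\sum_{e=\{i,j\}}p_e|\nabla_ef|(|f_i|+|f_j|)\le2a\mathcal H+\sqrt{2d\mathcal H}\,\|f\| .$$
Hence $V(f)\le(4a/h+2d/h^2)\mathcal H$.

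For the other two choices of $\chi$, it suffices to write $f=\text{const}+f_1+f_2$ with $\|f_1\|_1\le\mathcal H/h$ and $\|f_2\|^2\le\chi\mathcal H$. Indeed, we then have $V(f)\le a\|f_1\|_1+\sqrt{V(f)}\,\|f_2\|$, which gives $V(f)\le(2a/h+\chi)\mathcal H$.

On a tree, let $f_1$ carry the increments of size larger than one and have median zero. Let $f_2$ carry the other increments and have mean zero. This gives $\chi=1/\lambda$.

In general, write $f=\text{const}+\sum_k\pm\gamma_k\mathbf 1_{S_k}$. Here the $\gamma_k$ are the gaps between consecutive values of $f$, and $S_k$ is the smaller side of the corresponding level cut. Since $\psi$ is superadditive on $[0,\infty)$, we have $\mathcal H\ge h\sum_k\psi(\gamma_k)|S_k|$. Put the terms with $\gamma_k>1$ in $f_1$ and the others in $f_2$. The Cauchy–Schwarz inequality gives $\chi=n/h$. ∎

## Appendix II: Tight Bounds and Examples

### A. Lower bounds in Corollary 2

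Take a path on $D-1$ nodes and attach at least $n/4$ leaves to each end, using $n$ nodes in total. Add edges within the two leaf sets until there are $m$ edges. The diameter is $D$. With rates $1/m$ we have $h\le4/(mn)$, so $T(K)\ge cKmn$. It remains to prove that $T(2)\ge c\,mnD\ln n$.

On vectors that are constant on each leaf set, $-\mathcal L$ acts as a birth-and-death generator. Its first nonconstant eigenvector $g$ is monotone. Testing with a vector that is linear along the path shows that $\mathcal Lg=\nu g$ with $\nu\le C/(mnD)$. Normalize so that $\|g\|_\infty=1$ and $g=1$ on one leaf set. Since $g$ sums to zero, $g\le-1/4$ on the other.

Let $k=\lfloor\sqrt n\rfloor$. Give the value $1$ to $k$ uniformly chosen leaves of the first set, the value $-1$ to $k$ independently chosen leaves of the second, and $0$ to all other nodes. The support of $x(t)$ lies in the image of the initial support under the product of the activated transpositions. This permutation is independent of the initial choice, so
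$$\mathbb P(x_i(t)\ne0)\le4k/n,\qquad \mathbb P(r_e(t)=1)\le(4k/n)^2 .$$
The drift of $x$ is $-\mathcal Lx+\sum_ep_es_er_e\beta_e$. Therefore
$$\langle g,x(t)\rangle=e^{-\nu t}\langle g,x(0)\rangle+\zeta+\xi,$$
where $|\zeta|\le\int_0^t\sum_ep_er_e|\nabla_eg|$ and $\xi$ is a martingale integral. Using (1), the Cauchy–Schwarz inequality and $\mathcal D(g)\le\nu n$,
$$\mathbb E|\zeta|\le\sqrt k\,(4k/n)\sqrt{t\nu n},\qquad \mathbb E\xi^2\le8k\nu t .$$
At $t=\ln n/(8\nu)$, the first term of the decomposition is at least $kn^{-1/8}$. The other two have expected absolute value $O(kn^{-1/4}\sqrt{\ln n})$. Consensus requires $x=0$, so with probability $1-o(1)$ it has not occurred. This proves (a).

For (b), take $D=3$ and $m=n-1$. All Metropolis rates are then $\Theta(1/n)$, and the leaves on each side have equal rates. The same argument gives $T(K)\ge c\,n^2(K+\ln n)$. ∎

### B. The example in Remark 2

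Suppose that every pair has rate at least $\omega/n$, so that $\lambda\ge\omega$. Suppose also that every node is an end of a path of $k$ nodes whose edges have rate at least $Q$. Then
$$R\le8\left(\frac kQ+\frac1{k\omega}\right). \tag{9}$$
Indeed, along such a path a vector $f$ varies by at most $\sqrt{k\mathcal D(f)/Q}$, and at some node of the path it is within $\sqrt{\mathcal D(f)/(k\omega)}$ of $\bar f$.

Take a path on $n$ nodes with rates $n^2$, and add the rate $\omega/n$ to every pair, where $\omega=K=\lfloor n^{2/3}\rfloor$. Then $h\ge2n$. With $k=\lfloor n/\sqrt\omega\rfloor$, (9) gives $M+1/\lambda+K/h=O(n^{-1/3})$.

On the other hand, the vector that increases linearly from $0$ to $K$ has $V\ge cnK^2$ and $\mathcal H\le CnK^2$. Theorem 1 gives $T(K)\ge c$. ∎

### C. The construction in Theorem 2

Let $J$ be large, and put
$$L=J^{100J},\qquad L_j=J^jL,\qquad\omega=J^{4J},\qquad K=(J+1)\omega .$$
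The *comb* has distinguished nodes $o,v_0,\dots,v_J$. For $1\le j\le J$, join $v_{j-1}$ to $v_j$ by a path called segment $j$, and join $v_j$ to $o$ by a path called tooth $j$. Each of these two paths has $L_j$ edges of rate $L_j^2$.

The *spider* is obtained by deleting the first edge of segments $2,\dots,J$. It is a tree centered at $o$, whose $j$th leg has at most $2L_j$ edges.

Add the rate $\omega/n$ to every pair, and call the resulting networks $p$ (spider) and $p'$ (comb). We have $L\le n\le3J^JL$, so $\ln n=\Theta(J\ln J)$. The total rates differ by a factor $1+o(1)$. It suffices to show that $T_p(K)\le C\ln J$ and $T_{p'}(K)\ge cJ$.

*Step 1: approximation by heat flow.* Let $\mathcal L_0$ and $\mathcal D_0$ refer to the comb or the spider without the added rates. Call its edges base edges, write $p^0_e$ for their rates, and put $P_t=e^{-t\mathcal L_0}$.

We claim that for every initial profile of range at most $K$, every unit subinterval of $[1,J]$ contains a deterministic time $t$ at which
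$$\|x(t)-P_tx(0)\|_\infty\le3\omega t \tag{10}$$
with probability $1-o(1)$, uniformly in the profile.

Variation of constants splits $x(t)-P_tx(0)$ into three terms. The first comes from the drift of the added rates, and its supremum norm is at most $\omega t$.

The second is a martingale integral. Each coordinate has jumps of size at most one and predictable quadratic variation at most
$$\int_0^t\big(\mathcal D_0(P_s\mathbf 1_v)+\omega\big)\,ds\le\tfrac12+\omega J .$$
A martingale started at zero, with jumps at most one and predictable quadratic variation at most $B$, exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2(B+z))}$ [13]. So all coordinates are at most $\omega$ in absolute value, except with probability $2ne^{-\omega/(4J)}=o(1)$.

The third term is
$$\zeta(t)=\int_0^t\sum_{e\text{ base}}p^0_es_er_e\,P_{t-s}\beta_e\,ds .$$
Summing $\mathcal L_0f$ over a level set that separates the ends of $e$ shows that $p^0_e|\nabla_ef|\le\sqrt n\,\|\mathcal L_0f\|$. Since $\|\mathcal L_0P_t\|\le1/t$, duality gives
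$$\|P_t\beta_e\|\le\min\big(2,\sqrt n/(tL^2)\big).$$
Now use (1), together with $n\le3L^{1.01}$ and $K\le L^{0.05}$:
$$\mathbb E\int_0^J\|\zeta(t)\|\,dt\le CnK^2\,\frac{\sqrt n\ln n}{L^2}=o(1).$$
Every unit interval therefore contains a time with $\mathbb E\|\zeta(t)\|=o(1)$. This proves (10).

*Step 2: the spider is fast.* The Cauchy–Schwarz inequality along each leg gives
$$V(f)+n(\bar f-f_o)^2=\|f-f_o\mathbf 1\|^2\le4\mathcal D_0(f).$$
In particular, the spectral gap of $\mathcal L_0$ is at least $1/4$. For $t\ge1$,
$$\mathcal D_0(P_tx(0))\le V(P_{t-1}x(0))\le nK^2e^{-(t-1)/2},$$
and hence $|(P_tx(0))_o-\bar x|\le CKe^{-t/4}$.

From every node, the walk on the spider hits $o$ in expected time at most $3$, so this hitting time has an exponential tail. The strong Markov property gives $\operatorname{osc}P_tx(0)\le CKe^{-ct}$.

By (10), the range falls to $K'=O(\omega\ln J)$ within time $O(\ln J)$ with probability $1-o(1)$. By restarting, it does so in expected time $O(\ln J)$.

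Applying (9) with $k=L/\sqrt\omega$ and $Q=L^2$ gives $M\le48J^{-J}$. Also $\tau(a)\le\max(1,a)/\omega$. Theorem 1 bounds the remaining expected time by
$$C\big(M\ln n+(K'+\ln n)/\omega\big)=O(\ln J).$$

*Step 3: the comb is slow.* At fraction $s\in[0,1]$ of segment $j$, set
$$f=J-j+1+s-2s^2 .$$
Along tooth $j$, let $f$ decrease linearly from $J-j$ to $0$. Then $0\le f\le J+1$ and $f(v_0)=J$. Also $\bar f\le2$ for large $J$, since the lengths grow by a factor $J$.

We check that $\mathcal L_0f\le4$. It equals $4$ inside segments and $0$ inside teeth, and it is nonpositive at $o$, $v_0$ and $v_J$. For $1\le j<J$, its value at $v_j$ is
$$(-3L_j+2)+(J-j)L_j+(-JL_j+2)<0 .$$
It follows that $P_tf\ge f-4t$.

Start from $x(0)=\lfloor\omega f\rfloor$, and apply (10) at a time $t\in[J/10,\,J/10+1]$. With probability $1-o(1)$,
$$x_{v_0}(t)\ge\omega(J-7t)-1>2\omega+1\ge\bar x+1 .$$
So consensus has not been reached, and $T_{p'}(K)\ge cJ$. Since $J/\ln J=\Theta(\ln n/(\ln\ln n)^2)$, Theorem 2 follows. ∎
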